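# Small-Loss Curricula: Provably Regularizing Very Deep Neural Networks on Arbitrarily Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network that fits every training label also fits the corrupted ones. MentorNet and its successors respond by favoring examples of small loss. Existing guarantees for this rule need a simple model or structured noise, and the rule risks confirming the network's own mistakes. We prove that it attains the optimal error on every distribution. Our student is a random interpolating network, a standard idealization of unregularized training. Our mentor samples each example according to a moving average of whether earlier students predicted its label. After $O(\tau^{-4})$ epochs on polynomially many examples, a single student is within $O(\tau)$ of the best network of a given size. No clean label or noise model is used, and the number of examples depends only logarithmically on the student's width. Without the mentor, the same student reproduces the noise on test data.

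## 1. Introduction

Deep networks can fit randomly corrupted labels exactly [29], and their test error then grows with the amount of corruption [21]. Jiang *et al.* [17] proposed to treat this by *data regularization*. A mentor watches the losses of a student network and decides which examples it learns from. Their basic curriculum starts from equal weights, moves on to favor small losses, and passes the weights through a random sampling layer. Small-loss selection has since become a standard tool [3, 14].

It is unclear why this should work. The student that judges the labels was trained on corrupted labels itself. Where it is wrong, the correct labels have large loss and are removed, so the next student may inherit the mistake. Boosting prescribes the opposite rule, which is to emphasize examples of large loss.

We show that the small-loss rule has no such traps for a natural class of students that memorize. A student in this class is drawn from a prior, conditioned on fitting all the examples it is given. We require that the prior can cheaply *patch* a network, that is, overwrite a small random fraction of its predictions with those of a good classifier. Depth supplies this property, because a patch can be appended as extra layers. If a good classifier were neglected, a patch would make the data cheaper to memorize. We turn this observation into an inequality on held-out predictions, and the inequality drives the curriculum to the optimum.

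Two limits should be stated at the outset. Our student is an exact sampler, and we prove nothing about gradient descent. Under standard cryptographic assumptions, no efficient student could compete with all small networks on all distributions [19]. Also, our sample bound is polynomial but does not have the optimal exponents.

The paper makes three contributions:

- We prove that a small-loss curriculum brings any patchable student to the optimal error, for any number of classes and any label distribution.
- We prove that very deep, very wide threshold networks with i.i.d. weights are patchable.
- We determine the error of the same student without a mentor, and show that without patchability a mentor can need exponentially many epochs.

## 2. Related Work

Our student model comes from the study of random interpolating networks [1, 4]. The closest results are on *tempered* overfitting. Let $e$ be the error of the best small binary classifier and $H$ the binary entropy. Manoj and Srebro [22] showed that the shortest interpolating program has error at most about $1-2^{-H(e)}$, and about $2e(1-e)$ under independent noise. Harel *et al.* [15] proved the same bounds for minimal and for random deep threshold networks with binary weights. Their bound for random networks needs fewer neurons than examples. Nikolaou [24] separates the noise an interpolator stores from the noise it expresses. These works describe what memorization costs. We show that selecting examples removes the cost.

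Small-loss selection has been analyzed for generalized linear models [26] and for class-conditional noise [13]. Guarantees for neural networks rely on early stopping with clustered data [20] or on explicit regularization in the kernel regime [16]. Zhai *et al.* [28] showed that weights with positive limits hardly change the model learned by a linear or very wide network. In our algorithm the weights act through sampling, so they change which examples are interpolated. A tempered learner can also be fed to agnostic boosting [10, 18]. That route emphasizes mistakes and builds a larger predictor out of many networks. To our knowledge, no distribution-free optimality guarantee was known for the small-loss rule with a deep network.

Our update resembles expectation-maximization for reward maximization [8], which converges globally when there is no function approximation [27]. We borrow the logarithmic potential used for such iterations over convex families [5, 7]. That argument needs the optimality condition of an exact likelihood maximizer. A Bayesian student need not satisfy this condition, and can even be inconsistent under misspecification [12]. Our main step, Lemma 1, derives an approximate form of it for a student that interpolates.

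## 3. Model

Let $P$ be a distribution on $\{\pm1\}^d\times\mathbb Z_m$, where $m\ge2$ is the number of classes. Its labels may be noisy in any way. The training set is $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$. For a classifier $g$, write
$$\ell_i(g)=\mathbb 1(g(x_i)\ne y_i),\qquad \mathrm{err}_{\mathcal D}(g)=\frac1n\sum_i\ell_i(g),\qquad \mathrm{err}_P(g)=P(g(x)\ne y).$$
Let $\chi$ be the probability that two of $n$ inputs drawn from $P$ coincide. As in [15], we have in mind that $\chi$ is negligible. Logarithms are natural unless marked.

A *student* is specified by a prior $\pi$ over classifiers, such as the law of a randomly initialized network. For $T\subseteq[n]$, let
$$M(T)=\pi\big(\ell_i(g)=0\text{ for all }i\in T\big).$$
Trained on $T$, the student returns a sample of $\pi$ conditioned on this event. If $M(T)=0$, it returns a fixed classifier. A *mentor* chooses the sets $T$. It sees labels and losses, but no inputs or network weights.

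**Definition 1.** Let $\kappa\ge0$ and $\Lambda\ge1$. The student is *$(\kappa,\Lambda)$-patchable by $g^*$* if the following hold for every training set with $n$ distinct inputs, every $T\subseteq[n]$, and every power of two $\beta\in[1/n,1/2]$:
$$M(T)\ \ge\ e^{-\kappa-\Lambda|T|},\tag{1}$$
$$M(T)\ \ge\ e^{-\kappa}\,\mathbf E_{g\sim\pi}\prod_{i\in T}\Big[(1-\beta)(1-\ell_i(g))+\beta(1-\ell_i(g^*))\Big].\tag{2}$$

Eq. (1) says that the student can memorize any labels. The expectation in Eq. (2) is the probability of fitting $T$ after each prediction of $g$ is independently replaced by that of $g^*$ with probability $\beta$. Thus $\kappa$ bounds the prior cost of a patch.

## 4. The Algorithm

The mentor keeps one weight $v_i\in[0,1]$ per example, which is a moving average of $1-\ell_i$. Given an accuracy parameter $\tau\in(0,1/4]$, set
$$\alpha=\tau^3,\qquad R=\lceil\tau^{-4}\rceil,\qquad \rho=\frac{\tau^2}{3\Lambda}.$$
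These are the averaging rate, the number of epochs and the sampling ratio.

**Algorithm 1.** Small-loss curriculum

```
Input  : Training set D, accuracy τ.
Output : One student network.
1  v_i = 1 for every i
2  for t = 0, ..., R-1 do
3      Put each i in T_t independently with probability ρ(v_i + τ)
4      Train a fresh student g_t on T_t
5      v_i = (1-α) v_i + α (1 - ℓ_i(g_t)) for every i
6  end
7  return the g_t with the smallest error on D
```

No label is changed and no predictions are combined. Step 7 uses only the corrupted labels.

**Theorem 1.** *Let the student be $(\kappa,\Lambda)$-patchable by $g^*$, and let*
$$n\ \ge\ 27\,\Lambda\,(\kappa+1)^2\,\tau^{-8}.\tag{3}$$
*Draw $n$ examples independently from any $P$. Let an adversary inspect them and change at most $\eta n$ labels. Then the output $\hat g$ of Algorithm 1 satisfies*
$$\mathbf E\,\mathrm{err}_P(\hat g)\ \le\ \mathrm{err}_P(g^*)+2\eta+6\tau+\chi .$$

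The algorithm does not know $g^*$, so the bound holds for the best eligible $g^*$.

The theorem also controls the error on clean test data. Take $\eta=0$. Suppose that at every $x$ the true class $g^*(x)$ is more likely than any other label by at least $\gamma$. The noise may otherwise depend on $x$ arbitrarily. Then $\mathrm{err}_P(g)-\mathrm{err}_P(g^*)\ge\gamma P(g\ne g^*)$ for all $g$, so
$$\mathbf E\,P(\hat g(x)\ne g^*(x))\le(6\tau+\chi)/\gamma.\tag{4}$$
In the controlled experiments of [17], a fraction $p<1$ of the labels is redrawn uniformly, and $\gamma=1-p$.

The proof rests on the following inequality.

**Lemma 1.** *Let the student be $(\kappa,\Lambda)$-patchable by $g^*$ and assume Eq. (3). Fix any training set with distinct inputs and any $w\in(0,2]^n$. Put each $i$ in $T$ independently with probability $\rho w_i$. Let $p_i$ be the probability that a student trained on $T\setminus\{i\}$ predicts $y_i$ at $x_i$. Then*
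$$\frac1n\sum_{i:\,g^*(x_i)=y_i}\frac{w_i}{p_i+\tau}\ \le\ \frac1n\sum_{i=1}^n w_i+\tau .$$

To see its meaning, consider weights that reproduce themselves, so that $w_i=p_i+\tau$. The left side is then the accuracy of $g^*$. The right side is the student's held-out accuracy plus $2\tau$. Hence a curriculum that confirms itself is already nearly optimal. All proofs follow the references.

## 5. StudentNet

This section shows that a plain deep network is patchable by every small network.

### 5.1. StudentNet architecture

The network is fully connected, has width $W$, and feeds the input to every layer:
$$z^0=(1,\dots,1),\qquad z^l=\operatorname{sign}\big(G^l\,(1,x,z^{l-1})\big)\in\{\pm1\}^W,\quad l=1,\dots,L.$$
The first $b=\lceil\log_2m\rceil$ units of $z^L$ are decoded into a class by a fixed surjection.

All entries of the matrices $G^l$ are independent Student-$t$ variables with five degrees of freedom. Heavy-tailed weights of this kind are an established prior for fully connected networks [11]. We allow either of two choices of depth:

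- $L$ is part of the prior, and is geometric on $\{1,2,\dots\}$ with any mean of at least 2.
- $L$ is fixed and exceeds a threshold $L_0(n,d,m,W)$, which we do not claim to be polynomial.

A *teacher of size $s$* is a network of the same form, with any depth and layer widths, that has at most $s$ nonzero weights. Its weights are integers of magnitude at most $W$, its first layer reads only $(1,x)$, and its preactivations are never zero. Every Boolean circuit is computed by a teacher of polynomially related size.

### 5.2. StudentNet guarantee

**Theorem 2.** *There is an absolute constant $K$ with the following property. If $W\ge K(n+d+m)^{12}$, the network is $(\kappa,\Lambda)$-patchable by every teacher of size $s\le n$, with*
$$\kappa=K\,(s+\log W)\log(2m)\log W,\qquad \Lambda=\log(2m).$$

Choosing $\tau$ to make Eq. (3) an equality gives our main conclusion. The bound is trivial if this $\tau$ exceeds $1/4$.

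**Corollary 1.** *For this network, every $s\le n$ and every distribution $P$, Algorithm 1 with this $\tau$, run on $n$ independent examples, satisfies*
$$\mathbf E\,\mathrm{err}_P(\hat g)\ \le\ \min_{g^*\text{ of size }s}\mathrm{err}_P(g^*)+\tilde O\big((s^2/n)^{1/8}\big)+\chi,$$
*where $\tilde O$ hides powers of $\log W$ and $\log(2m)$.*

Each layer has far more neurons than there are examples. The bound does not grow with depth.

## 6. Comparisons

We now ask whether both ingredients are needed. How does the student behave without a mentor (Section 6.1)? What can a mentor do for a student that is not patchable (Section 6.2)?

### 6.1. Training without a mentor

**Theorem 3.** *Assume Eq. (3), and let the student be $(\kappa,\Lambda)$-patchable by $g^*+c$ for every $c\in\mathbb Z_m$. Put $e=\mathrm{err}_P(g^*)$. Train $g$ on $\mathrm{Binomial}(n-1,\rho)$ independent examples from $P$. Then*
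$$\mathbf E\,\mathrm{err}_P(g)\le 2e-\frac{m}{m-1}e^2+2\tau+2\chi .$$
*If $y-g^*(x)$ is independent of $x$, then also*
$$\mathbf E\,P(g(x)\ne g^*(x))\ge e-m\tau-2\chi .$$

A cyclic shift adds $O(m\log m)$ weights to a teacher, so Theorem 2 supplies the hypothesis.

The second bound shows that the student really overfits: its clean error is at least about the noise rate. By Eq. (4), the curriculum takes this error to nearly zero. That interpolators reproduce the noise in this way was observed in [23].

The first bound is the nearest-neighbor bound of Cover and Hart [6], here relative to the best small classifier. For $m=2$ it equals $2e(1-e)$ under *arbitrary* noise. For their students, [15, 22] obtain this value under independent noise, and otherwise obtain $1-2^{-H(e)}$, which has order $e\log(1/e)$.

### 6.2. Students that are not patchable

**Theorem 4.**

*(a) Let $m=2$, let $g^*(x)$ be uniform under $P$, and flip the labels independently with probability $e\in(0,1/2]$. Let $s\ge1$ be an integer. Let $\pi$ return $g^*$ with probability $2^{-s}$ and a uniformly random function otherwise. For any mentor that trains $R$ students, with probability at least $1-R(1-e)^{s-1}-\chi$ all of them come from the uniform component.*

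*(b) Let $\pi$ be any prior with $\pi(\{g^*\})\ge e^{-\kappa}$, where $\kappa>0$. Start from $g_0\sim\pi$. Train $g_{t+1}$ on the examples of zero loss under $g_t$, each kept independently with probability $r=1-\exp(-\sqrt{8\kappa/n})$. Then, for $n$ independent examples from any $P$,*
$$\lim_{t\to\infty}\mathbf E\,\mathrm{err}_P(g_t)\le\mathrm{err}_P(g^*)+\sqrt{\kappa/(2n)}.$$

The student in (a) memorizes any labels and learns $g^*$ from $O(s)$ clean examples. These two abilities therefore do not suffice for a short curriculum.

Part (b) is an instance of the Edwards–Sokal coupling [9], combined with a standard PAC-Bayes bound [2]. It holds for every architecture and initialization. In the long run, small-loss selection with sampling reproduces a Gibbs posterior, and the sampling ratio sets its temperature. Part (a) shows that the long run can be exponentially long. Theorem 1 shows that for patchable students a number of epochs depending only on $\tau$ is enough.

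## 7. Conclusion

We proved that a very deep network that memorizes its training set can be regularized entirely through the choice of examples. Favoring small losses suffices to match the best small network, whatever the label noise. It remains open whether polynomially many epochs can achieve the rate in Theorem 4(b), and on which distributions Lemma 1 holds for networks trained by gradient descent.

## Proof of Lemma 1

We thin out the examples that $g^*$ fits, and bound the resulting saving in memorization cost from both sides.

Put $C=\{i:g^*(x_i)=y_i\}$, $k=\rho n$ and $u=\rho w$. Then $u_i\le1/2$ and $\sum_iu_i\le2k$. Eq. (3) reads
$$k\ge9(\kappa+1)^2\tau^{-6}.$$
Choose a power of two $\beta$ with
$$\frac{\tau^2}{2\sqrt{2k}}<\beta\le\frac{\tau^2}{\sqrt{2k}}.$$
Then $\beta<\tau$. Since $k\le\tau^2n$, we also have $\beta\ge\tau/(3\sqrt n)\ge1/n$. So Eq. (2) applies.

Define $a_i=\beta/(p_i+\tau)$ for $i\in C$ and $a_i=0$ otherwise. Both $a_i$ and $|a_i-\beta|$ are at most $\beta/\tau<1$. Hence
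$$\sum_iu_ia_i^2\le\tau^2,\qquad \sum_iu_i(a_i-\beta)^2\le\tau^2.\tag{5}$$

For $q\in[0,1]^n$, let $T_q$ contain each $i$ independently with probability $q_i$, and set
$$F(q)=\mathbf E[-\log M(T_q)].$$
By Eq. (1), $F$ is finite. It is multilinear in $q$. Let $u(\theta)_i=u_i(1-\theta a_i)$ for $\theta\in[0,1]$.

**Lower bound on the saving.** The ratio $M(T\cup\{i\})/M(T\setminus\{i\})$ is the probability that a student trained on $T\setminus\{i\}$ predicts $y_i$. Let $p_i(q)$ be its mean for $T=T_q$, so that $p_i(u)=p_i$. Multilinearity and Jensen's inequality give
$$\partial_iF(q)=\mathbf E\Big[-\log\frac{M(T_q\cup\{i\})}{M(T_q\setminus\{i\})}\Big]\ge-\log p_i(q).$$

Bounding each Bernoulli divergence by the chi-squared divergence,
$$\mathrm{KL}(T_{u(\theta)}\,\|\,T_u)\le\sum_i\frac{(u_ia_i)^2}{u_i(1-u_i)}\le2\tau^2.$$
By Pinsker's inequality, the two laws are within $\tau$ in total variation. The ratio above lies in $[0,1]$, so $p_i(u(\theta))\le p_i+\tau$. Integrating over $\theta$, with $0\log0=0$,
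$$F(u)-F(u(1))\ \ge\ \sum_iu_ia_i\log\frac1{p_i+\tau}\ =\ \sum_iu_ia_i\log\frac{a_i}\beta.\tag{6}$$

**Upper bound on the saving.** Expanding the product in Eq. (2),
$$M(T)\ge e^{-\kappa}\sum_{U\subseteq T\cap C}\beta^{|U|}(1-\beta)^{|T\setminus U|}M(T\setminus U).$$
Let $U$ contain each $i\in T$ independently with probability $a_i$. Write the sum as an expectation over $U$ and apply Jensen's inequality:
$$-\log M(T)\le\kappa+\mathbf E_U[-\log M(T\setminus U)]+\sum_{i\in T}\Big[a_i\log\frac{a_i}\beta+(1-a_i)\log\frac{1-a_i}{1-\beta}\Big].$$
By $\log x\le x-1$ and $\beta\le1/2$,
$$(1-a_i)\log\frac{1-a_i}{1-\beta}\le\frac{(1-a_i)(\beta-a_i)}{1-\beta}\le\beta-a_i+2(\beta-a_i)^2.$$
When $T=T_u$, the set $T\setminus U$ has the law of $T_{u(1)}$. Taking expectations and using Eq. (5),
$$F(u)-F(u(1))\le\kappa+2\tau^2+\sum_iu_i\Big[a_i\log\frac{a_i}\beta+\beta-a_i\Big].\tag{7}$$

**Combining the bounds.** The logarithmic terms in Eqs. (6) and (7) cancel. This leaves $\sum_iu_ia_i\le\beta\sum_iu_i+\kappa+1$. Dividing by $\beta k$,
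$$\frac1n\sum_{i\in C}\frac{w_i}{p_i+\tau}\le\frac1n\sum_iw_i+\frac{\kappa+1}{\beta k}.$$
The last term is at most $3(\kappa+1)/(\tau^2\sqrt k)\le\tau$. ∎

## Proof of Theorem 1

**Training error.** Fix the training set $\mathcal D$ after corruption, and suppose its inputs are distinct. Let $C=\{i:g^*(x_i)=y_i\}$ and $A^*=|C|/n$. Let $v^t$ be the weights at the start of epoch $t$, and $\bar v^t$ their mean. Put
$$w_i^t=v_i^t+\tau,\qquad A_t=1-\mathrm{err}_{\mathcal D}(g_t),\qquad \Phi_t=\frac1n\sum_{i\in C}\log w_i^t .$$

Condition on the past, and let $p_i$ be as in Lemma 1 for $w=w^t$. The student always fits the examples in $T_t$, so $\mathbf E[1-\ell_i(g_t)]\ge p_i$. Step 5 gives
$$\frac{w_i^{t+1}}{w_i^t}=1+\xi_i,\qquad \xi_i=\alpha\,\frac{1-\ell_i(g_t)-v_i^t}{w_i^t},\qquad|\xi_i|\le\frac\alpha\tau=\tau^2 .$$
In particular $\xi_i^2\le\alpha\tau$. We use $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, and then $x-1\ge1-1/x$ for $x>0$:
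$$\mathbf E\log\frac{w_i^{t+1}}{w_i^t}\ \ge\ \alpha\Big(\frac{p_i+\tau}{w_i^t}-1\Big)-\alpha\tau\ \ge\ \alpha\Big(1-\frac{w_i^t}{p_i+\tau}\Big)-\alpha\tau .$$
Summing over $i\in C$ and applying Lemma 1,
$$\mathbf E[\Phi_{t+1}-\Phi_t\mid\text{past}]\ \ge\ \alpha\,(A^*-\bar v^t-3\tau).$$

The weights start at their maximum, so $\Phi_R\le\Phi_0$. Therefore
$$\frac1R\sum_{t<R}\mathbf E\,\bar v^t\ge A^*-3\tau .$$
Step 5 also gives $\alpha(A_t-\bar v^t)=\bar v^{t+1}-\bar v^t$. Hence
$$\frac1R\sum_{t<R}(A_t-\bar v^t)\ge-\frac1{\alpha R}\ge-\tau.$$
The best epoch is at least as accurate as the average epoch, so
$$\mathbf E\,\mathrm{err}_{\mathcal D}(\hat g)\le\mathrm{err}_{\mathcal D}(g^*)+4\tau.\tag{8}$$

**Test error.** Let $\mathcal D_0$ be the sample before the adversary acts, and let
$$B=\{g:\mathrm{err}_P(g)>\mathrm{err}_{\mathcal D_0}(g)+\tau\}.$$
The prior does not depend on the data. Hoeffding's inequality thus gives $\mathbf E\,\pi(B)\le e^{-2n\tau^2}=e^{-6k\Lambda}$, where $k=\rho n$.

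If the inputs are distinct, a student trained on $T$ lies in $B$ with probability at most
$$\pi(B)/M(T)\le\pi(B)\,e^{\kappa+\Lambda|T|}.$$
Given the past, $|T_t|$ is a sum of independent indicators with mean at most $2k$. By Chernoff's bound it exceeds $4k$ with probability at most $e^{-2k/3}$.

So the probability that the inputs are distinct and some $g_t$ lies in $B$ is at most
$$R\big(e^{-2k/3}+e^{\kappa-2k\Lambda}\big)\le2Re^{-2k/3}\le\frac{3R}{k}\le\tau .$$
Here we used $\kappa\le k$, $\Lambda\ge1$, $R\le2\tau^{-4}$ and $k\ge9\tau^{-6}$.

Finally, $|\mathrm{err}_{\mathcal D}(g)-\mathrm{err}_{\mathcal D_0}(g)|\le\eta$ for all $g$, and $\mathbf E\,\mathrm{err}_{\mathcal D_0}(g^*)=\mathrm{err}_P(g^*)$. Bound the error by 1 when two inputs coincide or $\hat g\in B$. With Eq. (8),
$$\mathbf E\,\mathrm{err}_P(\hat g)\le\mathrm{err}_P(g^*)+2\eta+4\tau+2\tau+\chi .\qquad∎$$

## Proof of Theorem 2

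We append layers to an arbitrary network. In them we plant a small subnetwork, as in [1, 15], and leave the other units *free*, that is, distributed according to the prior. The free units decorrelate distinct inputs, as in [25], and supply the random choices of the patch.

Let $Q=1+d+W\le2W$, and fix $n\ge2$ distinct inputs. Below, $c$, $c_1$ and the constants in $O(\cdot)$ are positive and absolute, and $K$ is large enough.

**Step 1: free units act as coins.** We claim that there is $D=O(\log W)$ with the following property. Start from any hidden state and apply $D$ layers, each with at most $\sqrt W$ fixed rows and all other rows free. With probability at least $1/2$, the resulting layer is *good*. This means that a free unit reading it produces each pattern in $\{\pm1\}^n$ on the $n$ inputs with probability at least $2^{-n}/4$.

Fix two of the inputs. Let $a$ be the fraction of the $Q$ coordinates of $(1,x,z)$ on which they differ. The constant coordinate agrees and some input coordinate differs, so $1/Q\le a\le1-1/Q$ at every layer.

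A free weight can be written as $\sigma_j$ times an independent standard Gaussian, where the $\sigma_j>0$ are i.i.d. and $\mathbf E\sigma_j^4<\infty$. Let
$$\hat a=\frac{\sum_{j\text{ differing}}\sigma_j^2}{\sum_j\sigma_j^2}.$$
Given the scales, the two preactivations of a free unit are jointly Gaussian with correlation $1-2\hat a$. Their signs differ with probability $\psi(\hat a)$, where $\psi(t)=\frac2\pi\arcsin\sqrt t$. We need two estimates.

*First estimate.* The numerator of $\hat a-a$, over the denominator $\sum_j\sigma_j^2$, has mean zero and variance $O(Q)$. By Chebyshev's inequality, the denominator is at least $cQ$ except with probability $O(1/Q)$. Since $\psi$ is Hölder continuous with exponent $1/2$,
$$\mathbf E|\hat a-a|=O(Q^{-1/2}),\qquad|\mathbf E\psi(\hat a)-\psi(a)|=O(Q^{-1/4}).\tag{9}$$

*Second estimate.* With probability at least $1/2$, at least half of the differing coordinates have $\sigma_j$ above its median. With probability at least $3/4$, we have $\sum_j\sigma_j^2\le4Q\,\mathbf E\sigma_1^2$. So $\hat a\ge ca$ with probability at least $1/4$. The same argument applies to $1-\hat a$. Using $\psi(t)\ge\frac2\pi\sqrt t$ and $\psi(1-t)=1-\psi(t)$,
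$$\mathbf E\psi(\hat a)\ge c\sqrt a,\qquad1-\mathbf E\psi(\hat a)\ge c\sqrt{1-a}.\tag{10}$$

Let $a'$ be the fraction at the next layer. The free units are independent and make up all but $O(\sqrt W)$ of the coordinates. By Eq. (10), the expected numbers of agreeing and of differing free units are both at least $c\sqrt W$. The Chernoff and Hoeffding bounds show that, except with probability $O(e^{-c\sqrt W})$,
$$\min(a',1-a')\ge c_1\sqrt{\min(a,1-a)},\qquad|a'-\psi(a)|=O(W^{-1/4}).$$
With probability at least $1/2$, these hold for all pairs of inputs and all $D$ layers.

By the first inequality, after $O(\log\log W)$ layers $a$ enters $[c_1^2/2,\,1-c_1^2/2]$ and stays there. The function $\psi$ is strictly concave on $[0,1/2]$, fixes $0$ and $1/2$, and is symmetric about $(1/2,1/2)$. So on that interval $|\psi(a)-1/2|\le(1-c)|a-1/2|$. After $O(\log W)$ further layers, every pair satisfies $|a-1/2|=O(W^{-1/4})$.

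Now consider a free unit reading this layer. Let $\Sigma$ be the correlation matrix of its $n$ preactivations, given its scales. By Eq. (9) and Markov's inequality, with probability at least $1/2$,
$$\sum_{i\ne j}|\Sigma_{ij}|=O(n^2W^{-1/4})\le\zeta:=\frac1{4n}.$$
The eigenvalues of $\Sigma$ then lie in $[1-\zeta,1+\zeta]$. So the density of $N(0,\Sigma)$ is at least $\big(\frac{1-\zeta}{1+\zeta}\big)^{n/2}\ge\frac12$ times that of $N(0,(1-\zeta)I)$. The latter gives every orthant probability $2^{-n}$. This proves the claim.

**Step 2: planting a unit.** Consider a prescribed unit with $j\ge1$ nonzero integer weights $q_1,\dots,q_j$ of magnitude at most $W$. Let $\Gamma=4Q\,\mathbf E|G^1_{11}|$. We require two things of the corresponding row:

- Each designated weight lies within $\Gamma/(4Q)$ of $\Gamma q_i$.
- The absolute values of the other weights sum to at most $\Gamma/2$.

The preactivation then differs from $\Gamma$ times the prescribed one by at most $3\Gamma/4$. The unit therefore has the prescribed output whenever the prescribed preactivation is nonzero.

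The second requirement has probability at least $1/2$, by Markov's inequality. The weight density at $t$ is at least $c(1+|t|)^{-6}$. So the whole event has probability $W^{-O(j)}$. It involves only this row.

**Step 3: the patch.** Fix any network, with prediction $g$. Let $\beta=2^{-J}$ with $1\le J\le\log_2n$, and let $l=\max(s,D)$. Append $L'=l+4$ layers and plant the following units.

- Copy the $b$ output bits of $g$ forward. In parallel, compute the teacher $g^*$, whose depth is at most $s$, and copy its output bits forward.
- In layer $l+2$, compute a gate equal to the AND of $J$ free units of layer $l+1$.
- In the last two layers, use AND and OR units to place the bits of $g^*$ in the first $b$ positions if the gate is on, and those of $g$ otherwise.

The copy, AND and OR units have nonzero preactivations, for example $\mathrm{AND}(z_1,\dots,z_J)=\operatorname{sign}(\sum_i z_i-J+1)$. At most $s+2b+1\le\sqrt W$ units are planted per layer. In total they have $O(b(s+\log W))$ nonzero weights.

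Condition on the planting events, which leaves the other rows free. By Step 1, layer $l$ is good with probability at least $1/2$. Given a good layer, the $J$ free units are independent, and their joint law on the $n$ inputs is at least $4^{-J}$ times the uniform law. Under the uniform law, the gate is on at each input independently with probability $\beta$.

Hence the extended network fits $T$ with probability at least
$$W^{-O(b(s+\log W))}\prod_{i\in T}\Big[(1-\beta)(1-\ell_i(g))+\beta(1-\ell_i(g^*))\Big].\tag{11}$$

Alternatively, append $L'=D+1$ layers and plant nothing. Step 1, applied to the $b$ output units, shows that the extended network fits $T$ with probability at least
$$\tfrac12\,4^{-b}\,2^{-b|T|}\ \ge\ \tfrac12\,4^{-b}\,(2m)^{-|T|}.\tag{12}$$

**Step 4: removing the extra depth.** Let $M'(T)$ be the probability that a network drawn from the prior, and extended by $L'$ random layers, fits $T$.

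If $L$ is geometric with mean at least 2, then $\Pr(L=j+L')\ge2^{-L'}\Pr(L=j)$ for all $j$. So $M(T)\ge2^{-L'}M'(T)$.

If $L$ is fixed, couple the networks of depths $L$ and $L+L'$ by sharing their last $L$ weight matrices. With some probability $\delta=\delta(d,W)>0$, every bias in a given layer outweighs the rest of its row. Such a layer is constant, so the two networks agree from then on. Thus $|M(T)-M'(T)|\le(1-\delta)^L$ for every $L'$. Eq. (12), applied to the last $D+1$ layers, gives $M'(T)\ge\frac12 4^{-b}(2m)^{-n}$. Hence $M(T)\ge M'(T)/2$ once $L\ge L_0(n,d,m,W)$.

In both cases $M(T)\ge2^{-L'}M'(T)$. Averaging Eqs. (12) and (11) over the original network gives Eqs. (1) and (2), with the stated $\kappa$ and $\Lambda$. ∎

## Proof of Theorem 3

Draw $n$ examples from $P$, take $w_i=1$, and define $p_i$ as in Lemma 1. Then $\mathbf E\,p_1=1-\mathbf E\,\mathrm{err}_P(g)$.

Let $I_c$ be the indicator of $y_1=g^*(x_1)+c$, and let $N$ be the indicator that the inputs are distinct. Put $e_c=\mathbf E I_c$ and $\chi_c=\mathbf E[I_c(1-N)]$. Thus $e_0=1-e$ and $\sum_c\chi_c=\chi$.

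Lemma 1 for $g^*+c$, together with exchangeability, gives
$$\mathbf E\Big[\frac{NI_c}{p_1+\tau}\Big]\le1+\tau.$$
Since $x\ge2e_c-e_c^2/x$ for $x>0$,
$$\mathbf E[I_c(p_1+\tau)]\ \ge\ 2e_c(e_c-\chi_c)-e_c^2(1+\tau)\ =\ e_c\,(e_c-\tau e_c-2\chi_c).\tag{13}$$
Summing over $c$ gives $\mathbf E\,p_1\ge\sum_ce_c^2-2\tau-2\chi$. The first bound follows from $\sum_ce_c^2\ge(1-e)^2+e^2/(m-1)$.

Now let the noise be independent of $x$, and put $f_c=\mathbf E\,P(g(x)=g^*(x)+c)$. The student defining $p_1$ does not see example 1, so $\mathbf E[I_cp_1]=e_cf_c$. Eq. (13) gives
$$f_c\ge e_c-\tau e_c-\tau-2\chi_c,$$
which also holds trivially when $e_c=0$. Summing over $c\ne0$ proves the second bound. ∎

## Proof of Theorem 4

**(a)** Consider a reference run in which every student has loss zero on its training set and independent fair losses elsewhere. Since $g^*(x)$ is uniform, the observed labels are independent of the flips. So the sets chosen in the reference run are independent of the flips, and a chosen set of size $j$ has no flipped label with probability $(1-e)^j$.

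For distinct inputs, the real run can be coupled to agree with the reference run until a student first comes from the component $g^*$. This requires a set $T$ with no flipped label. Since $M(T)\ge2^{-|T|-1}$, it then has probability at most $\min(1,2^{|T|+1-s})$. Because $2(1-e)\ge1$,
$$(1-e)^j\min(1,2^{j+1-s})\le(1-e)^{s-1}\qquad\text{for all }j\ge0.$$
A union bound over the $R$ students and the event that two inputs coincide finishes the proof.

**(b)** The procedure is the Gibbs sampler for the law on pairs $(g,T)$ proportional to
$$\pi(g)\,\mathbb 1(g\text{ fits }T)\,\Big(\frac r{1-r}\Big)^{|T|}.$$
It converges, because each step chooses $T=\emptyset$ with probability at least $(1-r)^n$. Summing over $T$ shows that the limiting law of $g$ is
$$\mu(g)\propto\pi(g)\,e^{-\lambda\,\mathrm{err}_{\mathcal D}(g)},\qquad\lambda=-n\log(1-r)=\sqrt{8n\kappa}.$$

The Donsker–Varadhan formula and Hoeffding's lemma give
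$$\mathbf E\big[\lambda\,\mathbf E_\mu\mathrm{err}_P\big]\le\mathbf E\big[\lambda\,\mathbf E_\mu\mathrm{err}_{\mathcal D}+\mathrm{KL}(\mu\|\pi)\big]+\frac{\lambda^2}{8n}.$$
The law $\mu$ minimizes the bracket on the right. Comparing it with the point mass at $g^*$ bounds that bracket by $\lambda\,\mathrm{err}_{\mathcal D}(g^*)+\kappa$. Dividing by $\lambda$, the excess error is at most $\kappa/\lambda+\lambda/(8n)=\sqrt{\kappa/(2n)}$. ∎
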